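# MINIMIZING TAME FUNCTIONS AT AN EXPONENTIAL RATE BY LIPSCHITZ DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functions on $R^n$ which are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. We show that each such function which is bounded from below admits a globally Lipschitz vector field along which its values, once close enough to the infimum, decrease to it exponentially. No convexity, growth condition or minimizer is needed. If the function is also locally Lipschitz and coercive, the field can be chosen so that these trajectories converge exponentially to minimizers. The Lipschitz class cannot be replaced by $C^1$, even for polynomials in two variables.

*Mathematics Subject Classification.* 03C64, 14P10, 32B20, 34D20, 54C65, 90C26.

*Key words and phrases.* Descent method; exponential convergence; Lipschitz selection; Łojasiewicz inequality; o-minimal structure.

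## 1. Introduction and preliminaries

A continuous descent method for a function $f$ is a vector field $V$ such that $f$ does not increase along its trajectories, that is, along the solutions of $x'(t)=Vx(t)$, $t\ge0$. Aizicovici, Reich and Zaslavski studied complete metric spaces of such fields in [1, 2, 3]. For a coercive convex function on a Banach space with a well-posed minimizer $\bar x$, they proved that convergence is generic among Lipschitz descent fields [2]. If $f$ is Lipschitz on bounded sets and the minimum is sharp, convergence from a given ball holds for an open dense set of fields [3]. Both proofs add to a given field a small multiple of $Zx=\bar x-x$. This field is Lipschitz and satisfies
$$f^0(x,Zx)\le \inf f-f(x), \tag{1.1}$$
where $f^0$ is the directional derivative. Hence the values of $f$ converge exponentially along it.

Without convexity, the obvious candidates lose one of these two properties. The field $\bar x-x$ need not be a descent field near $\bar x$: consider $(x_2-x_1^2)^2+x_1^6$ at the points $(s,3s^2/2)$. For a constant multiple of $-\nabla f$, (1.1) is the Polyak–Łojasiewicz inequality, which for $C^2$ functions forces the minima to be of Morse–Bott type [16]. At degenerate minima of analytic or subanalytic functions, gradient trajectories converge, but in general only at a polynomial rate [5, 11]. Rescaling the gradient restores the exponential rate, but may destroy the Lipschitz property. For $f=x_1^2+x_2^4$, a field parallel to $\nabla f$ which satisfies (1.1) is vertical and of length at least $s/4$ at $(0,s)$, while it is almost horizontal at $(s^2,s)$. The changes of variables in [10], which turn asymptotic stability into exponential stability, are in general not bi-Lipschitz.

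In this paper we show that a Lipschitz field satisfying (1.1) near the infimum nevertheless exists for every locally Lipschitz tame function on $R^n$ which is bounded from below, however degenerate its minima may be.

More precisely, we equip $R^n$ with the Euclidean norm and fix a polynomially bounded o-minimal structure on the real field [8]. Its definable sets and mappings are called *tame*. The reader may think of semialgebraic objects, or of globally subanalytic ones. The latter include the restrictions of real analytic functions to compact cubes. A family of sets or mappings indexed by $a\in P$ is tame if its total graph is tame. Sets defined from tame ones by first-order formulas are tame.

For a locally Lipschitz function $f$, let $\partial f$ be Clarke's subdifferential and let $f^0(x,v)=\max\{\langle p,v\rangle:p\in\partial f(x)\}$; see [6]. The function $f^0$ is upper semicontinuous and is sublinear in $v$. Along any $C^1$ curve, $(f\circ x)'\le f^0(x,x')$ almost everywhere. A point $x$ is *critical* if $0\in\partial f(x)$. Following [3], we denote by $\mathcal A_1$ the set of all $V:R^n\to R^n$ which are Lipschitz on bounded sets and satisfy $f^0(x,Vx)\le0$ for all $x$. Its topology is given by the seminorms $\|V0\|+\mathrm{Lip}(V,M)$, $M>0$, where $\mathrm{Lip}(V,M)$ is the Lipschitz constant of $V$ on $B(M)=\{x:\|x\|\le M\}$.

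We quote the following standard facts from [8, Section 4]. Only the last two use polynomial boundedness.

**Proposition 1.1.**

(i) *A tame family of nonempty sets has a tame selection.*

(ii) *Given finitely many tame subsets of $R^n$ and tame functions on $R^n$, there is a finite partition of $R^n$ into tame $C^1$ submanifolds, called cells, such that each set is a union of cells and each function is $C^1$ on each cell. If the data form a tame family, the cells can be chosen to form finitely many tame families.*

(iii) *A tame function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$. A nonempty tame set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.*

(iv) *For each tame $h:P\times(0,1)\to R$ there is a finite set $E\subset R$ with the following property. For each $a\in P$, either $h(a,\cdot)$ vanishes near $0$, or $s^{-\alpha}h(a,s)$ has a finite nonzero limit as $s\to0^+$ for some $\alpha\in E$.*

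(v) *If $g,h$ are continuous tame functions on a compact set and $g^{-1}(0)\subset h^{-1}(0)$, then $|h|\le C|g|^\alpha$ for some $C,\alpha>0$.*

The exponent in (iv) is called the *order*. The order of a tame curve $u$ is that of $\|u\|$.

We also need the finiteness principle of Fefferman and Shvartsman [9, Theorem 1.1], for the target space $R^n$.

**Proposition 1.2.** *There is a constant $\Gamma_n\ge1$ with the following property. Let $F$ assign a nonempty compact convex subset of $R^n$ to each point of a metric space $D$. If the restriction of $F$ to every set of at most $2^n$ points has a $\Lambda$-Lipschitz selection, then $F$ has a $\Gamma_n\Lambda$-Lipschitz selection on $D$.*

We now state our results. Section 2 contains three lemmas, Theorems 1.3–1.5 are proved in Section 3, and the remaining results are proved in Section 4.

**Theorem 1.3.** *Let $f:R^n\to R$ be tame, but not necessarily continuous. Let $c\in R$ and let $A_1,\dots,A_k\subset R^n$ be tame. Then there exist $\eta>0$, $L\ge1$ and an $L$-Lipschitz field $Z:R^n\to R^n$ such that no trajectory of $Z$ enters or leaves any $A_i$, and each trajectory with $|f(x(0))-c|<\eta$ satisfies*
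$$e^{-Lt}|f(x(0))-c|\le|f(x(t))-c|\le e^{-t}|f(x(0))-c|,\quad t\ge0. \tag{1.2}$$
*If $f$ is locally Lipschitz, then $f^0(x,Zx)\le c-f(x)$ whenever $c\le f(x)<c+\eta$.*

The case $c=\inf f$ is the result announced above. The choice $c=\inf_{A_1}f$ gives a feasible descent method for a constrained problem. The infimum need not be attained, and the sublevel sets may be unbounded.

The next theorem provides a local substitute for the field $\bar x-x$.

**Theorem 1.4.** *Let $\bar x\in R^n$ and $0<\theta<\kappa$. Let $A_1,\dots,A_k\subset R^n$ be tame, and let $g_1,\dots,g_m:R^n\to R$ be tame functions with $g_l(\bar x)=0$ and $g_l(x)=O(\|x-\bar x\|^\kappa)$ as $x\to\bar x$. Then there exist $r>0$, $L\ge1$ and an $L$-Lipschitz field $Z:R^n\to R^n$ with $Z\bar x=0$ which have the following property. Each trajectory with $\|x(0)-\bar x\|<r$ neither enters nor leaves any $A_i$, and satisfies, for all $t\ge0$ and all $l$,*
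$$\|x(t)-\bar x\|=e^{-t}\|x(0)-\bar x\|,\qquad e^{-Lt}|g_l(x(0))|\le|g_l(x(t))|\le e^{-\theta t}|g_l(x(0))|. \tag{1.3}$$
*If $g_l$ is locally Lipschitz, then $g_l^0(x,Zx)\le-\theta g_l(x)$ whenever $\|x-\bar x\|<r$ and $g_l(x)\ge0$.*

This applies, with $g_1=f-f(\bar x)$ and $\kappa=1$, at every local minimizer of a locally Lipschitz tame function $f$, isolated or not.

**Theorem 1.5.** *Suppose that the functions, the sets, and $c$ or $\bar x$ in Theorem 1.3 or 1.4 form a tame family indexed by $a\in P$, with $\theta$ and $\kappa$ fixed. Then $L$ can be chosen independent of $a$, and $\eta$ or $r$ can be chosen to be a tame function of $a$.*

For instance, for polynomials of degree at most $d$, and in the absence of sets $A_i$, the constant $L$ in Theorem 1.3 depends only on $n$ and $d$.

**Theorem 1.6.** *Let $f:R^n\to R$ be tame and locally Lipschitz, with $\lim_{\|x\|\to\infty}f(x)=\infty$, and let $S$ be its set of minimizers. Then there exist $\eta>0$ and $Z\in\mathcal A_1$ such that:*

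(a) *inequality (1.1) holds whenever $f(x)<\inf f+\eta$;*

(b) *each trajectory with $f(x(0))<\inf f+\eta$ converges to a point $x_\infty\in S$, and $\|x(t)-x_\infty\|=O(e^{-t})$, with a constant depending on the trajectory.*

*For small $\eta$ the field can be chosen globally Lipschitz. One can take $\eta=\infty$ if and only if every critical point of $f$ belongs to $S$.*

**Corollary 1.7.** *Let $f$ be as in Theorem 1.6, and let all its critical points belong to $S$.*

(a) *For a dense set of fields in $\mathcal A_1$, both $f(x(t))-\inf f$ and $\operatorname{dist}(x(t),S)$ tend to zero exponentially along every trajectory.*

(b) *Assume also that $S=\{\bar x\}$ and that $f(x)\ge f(\bar x)+\Delta\|x-\bar x\|$ near $\bar x$ for some $\Delta>0$. Then for each $M_0>0$ there is an open dense set of fields in $\mathcal A_1$ whose trajectories starting in $B(M_0)$ converge exponentially to $\bar x$.*

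**Corollary 1.8.** *Let $f$ be real analytic near a local minimizer $\bar x$ in a Hilbert space, and let its Hessian at $\bar x$ be a Fredholm operator. Then near $\bar x$ there is a Lipschitz field $Z$ such that $f'(x)Zx\le f(\bar x)-f(x)$, and all trajectories starting close to $\bar x$ satisfy $\|x(t)-\bar x\|\le Ce^{-t}\|x(0)-\bar x\|$.*

In Section 5 we show that the fields cannot be required to be $C^1$, and that Theorem 1.4 fails in every o-minimal structure which is not polynomially bounded. Like the results of [2, 3], ours are existence results and provide no algorithm. We make no claim about open dense sets of fields when the minimum is not sharp.

For an analytic function $g$ with $g(\bar x)=0$, Theorem 1.4 gives Euler's identity up to a bounded factor:
$$\langle\nabla g(x),-Zx\rangle=u(x)g(x),\qquad \theta\le u(x)\le L.$$
For an isolated complex singularity, a holomorphic field with $u=1$ exists only in the quasihomogeneous case [17]. The existence of a field satisfying this identity and merely $\|Zx\|\le L\|x-\bar x\|$ amounts to the Bochnak–Łojasiewicz inequality $|g(x)|\le C\|x-\bar x\|\,\|\nabla g(x)\|$ [4]; see [7] for a version at infinity. Thus Theorems 1.3 and 1.4 replace a growth bound by a Lipschitz bound.

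The closest results for sets are the Lipschitz stratifications of Mostowski [13] and Parusiński [14], which allow tangent Lipschitz fields to be extended, and Valette's conic structure theorem [19], which gives Lipschitz retractions of subanalytic germs. As far as we know, they do not provide a Lipschitz field with prescribed radial component along which a given function decays monotonically.

Differentiating along one curve is the classical way to prove the Bochnak–Łojasiewicz inequality. We differentiate along $2^n$ curves with respect to a common parameter, observe that this is a Lipschitz operation, and apply Proposition 1.2. Lipschitz selections have been studied in o-minimal structures, for a different purpose, in [15].

## 2. Auxiliary results

**Lemma 2.1.** *Let $u$ be a tame curve on $(0,1)$ of order $\alpha$. Then*
$$su'(s)=\alpha u(s)+o(\|u(s)\|)\quad\text{as } s\to0^+.$$

*Proof.* By Proposition 1.1(ii), $u$ is $C^1$ on some interval $(0,\epsilon)$. If $u$ is scalar, the tame function $su'(s)/u(s)$ has a limit. By l'Hôpital's rule, this limit equals $\lim\log|u(s)|/\log s=\alpha$. In general, each component of $u$ either has order $\alpha$, or vanishes near $0$, or has a larger order. In the last case, the scalar result shows that both the component and $s$ times its derivative are $o(\|u(s)\|)$. □

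Given a partition into cells, we write $T_x$ for the tangent space at $x$ to the cell containing $x$. We write $dg(x):T_x\to R$ for the differential of the restriction of $g$ to this cell. For $y\in R$ we put $-[\theta,L]y=\{-uy:\theta\le u\le L\}$.

**Lemma 2.2.** *Let $Z:R^n\to R^n$ be Lipschitz, and let $Zx\in T_x$ for all $x$ in an open set $U$.*

(a) *Each trajectory which stays in $U$ lies in a single cell.*

(b) *Let $g$ be locally Lipschitz and $C^1$ on each cell, and let $0<\theta\le L$. If $dg(x)Zx\in-[\theta,L]g(x)$ on $U$, then $g^0(x,Zx)\le-\theta g(x)$ at each $x\in U$ with $g(x)\ge0$.*

*Proof.* (a) Let $M$ be a cell. Then $Z$ is a continuous tangent field on the $C^1$ manifold $M\cap U$. By Peano's theorem, applied in a chart, through each point of $M\cap U$ there passes a local integral curve contained in $M$. Since $Z$ is Lipschitz, this is the only integral curve in $R^n$ through that point. Hence the set of times which a trajectory spends in $M$ is relatively open in $[0,\infty)$. These sets partition $[0,\infty)$, so only one of them is nonempty.

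(b) If $g$ is differentiable at $y\in U$, then $\langle\nabla g(y),Zy\rangle=dg(y)Zy\in-[\theta,L]g(y)$. The set $\partial g(x)$ is the convex hull of the limits of such gradients as $y\to x$ [6, Theorem 2.5.1]. Since $Z$ and $g$ are continuous, $\langle p,Zx\rangle\in-[\theta,L]g(x)$ for all $p\in\partial g(x)$. □

**Lemma 2.3.** *There is a constant $C_n\ge1$ with the following property. Let $A\subset R^n$ be closed and nonempty, and put $d=\operatorname{dist}(\cdot,A)$. For each $p\in A$, let $Z_p$ be an $L$-Lipschitz field on $R^n$ with $Z_pp=0$. Then there is a Lipschitz field $Y$ on $R^n$ such that $\|Yx\|\le C_nLd(x)$, and $Yx$ is a convex combination of vectors $Z_px$ with $\|x-p\|\le C_nd(x)$.*

*Proof.* Take a Whitney partition of unity $\{\varphi_\nu\}$ on $R^n\setminus A$ [18, Chapter VI]. It satisfies $\sum_\nu\|\nabla\varphi_\nu\|\le C_n/d$, and there are points $p_\nu\in A$ with $\|x-p_\nu\|\le C_nd(x)$ on the support of $\varphi_\nu$. Put $Y=\sum_\nu\varphi_\nu Z_{p_\nu}$ off $A$ and $Y=0$ on $A$.

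On the support of $\varphi_\nu$ we have $\|Z_{p_\nu}x\|\le C_nLd(x)$. This gives the bound on $\|Yx\|$. It also shows that $Y$ is locally Lipschitz off $A$ with constant $(1+C_n^2)L$, which bounds $\|Yx-Yy\|$ when the segment $[x,y]$ misses $A$. If the segment meets $A$, then
$$\|Yx-Yy\|\le C_nL(d(x)+d(y))\le C_nL\|x-y\|.\qquad\square$$

## 3. Proofs of Theorems 1.3–1.5

We prove the three theorems together. The data may depend on a parameter $a\in P$, which we usually suppress.

In the situation of Theorem 1.3, called Case I, put $m=1$, $g_1=f-c$ and $\kappa=1$. In that of Theorem 1.4, called Case II, translate $\bar x$ to the origin. Apply Proposition 1.1(ii) to the sets $A_i$ and the functions $g_l$.

For $\Lambda\ge1$ and $s\in(0,1)$, we define a set $D_s$ and sets $F_{\Lambda,s}(x)$, $x\in D_s$.

In Case I, $D_s=R^n$, and $F_{\Lambda,s}(x)$ consists of all $z\in T_x$ such that $\|z\|\le\Lambda\|x\|$ and
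$$dg_1(x)z\in-[1,\Lambda]g_1(x)\quad\text{if } |g_1(x)|<s. \tag{3.1}$$

In Case II, $D_s=\{x:\|x\|<s\}$, and $F_{\Lambda,s}(x)$ consists of all $z\in T_x$ such that $\|z\|\le\Lambda\|x\|$ and
$$\langle z,x\rangle=-\|x\|^2,\qquad dg_l(x)z\in-[\theta,\Lambda]g_l(x),\quad l=1,\dots,m. \tag{3.2}$$

These sets are compact and convex, though possibly empty, and they form a tame family. Put $N=2^n$. Call a tuple $(x_1,\dots,x_N)\in D_s^N$ *$(\Lambda,s)$-solvable* if there are $z_i\in F_{\Lambda,s}(x_i)$ with
$$\|z_i-z_j\|\le\Lambda\|x_i-x_j\|\quad\text{for all } i,j. \tag{3.3}$$

We claim that there is $\Lambda_0\ge1$ with the following property:

(P) For each $a\in P$ there is $s\in(0,1)$ such that every tuple in $D_s^N$ is $(\Lambda_0,s)$-solvable.

Let $Q$ be the tame set of all pairs $(a,\Lambda)$ such that, for every $s\in(0,1)$, some tuple in $D_s^N$ is not $(\Lambda,s)$-solvable. If $Q$ is empty, (P) is clear. Otherwise, Proposition 1.1(i) gives tame mappings $x_i(a,\Lambda,s)$ on $Q\times(0,1)$ which select such a tuple.

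Apply Proposition 1.1(iv) to the functions
$$\|x_i\|,\qquad\|x_i-x_j\|,\qquad g_l(x_i).$$
We obtain a number $B\ge\max\{1,\kappa\}$, independent of $(a,\Lambda)\in Q$, which bounds the absolute values of all their orders.

Set
$$\Psi(y,v)=\frac{\|y\|^2}{\langle y,v\rangle}\,v.$$
This mapping is homogeneous of degree one and commutes with orthogonal transformations. Hence there is $K\ge1$ such that, for every $x\ne0$,
$$\|\Psi(y,v)-\Psi(\tilde y,\tilde v)\|\le K(\|y-\tilde y\|+\|v-\tilde v\|) \tag{3.4}$$
on the convex set $\{(y,v):\|y-x\|+\|v-x\|\le\|x\|/4\}$.

Put $\Lambda_0=K(2B+2)$, and assume that (P) fails. Then $(a,\Lambda_0)\in Q$ for some $a$. Write $x_i(s)=x_i(a,\Lambda_0,s)$. For small $s$, each of these curves is $C^1$ and lies in one cell. Therefore
$$x_i'(s)\in T_{x_i(s)},\qquad dg_l(x_i(s))x_i'(s)=(g_l\circ x_i)'(s). \tag{3.5}$$
We show that the tuple $(x_i(s))$ is $(\Lambda_0,s)$-solvable for all small $s$, contrary to its choice.

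*Case I.* Put $z_i=-2sx_i'(s)$. By Lemma 2.1, for small $s$,
$$\|z_i\|\le(2B+1)\|x_i\|,\qquad\|z_i-z_j\|\le(2B+1)\|x_i-x_j\|.$$
These inequalities also hold if $x_i$ or $x_i-x_j$ vanishes near $0$.

The tame condition $|g_1(x_i(s))|<s$ either holds for all small $s$ or fails for all small $s$. If it fails, or if $g_1\circ x_i$ vanishes near $0$, then (3.1) is satisfied. Otherwise $g_1\circ x_i$ has an order $\beta\in[1,B]$. By (3.5) and Lemma 2.1,
$$dg_1(x_i)z_i=-(2\beta+o(1))g_1(x_i),$$
so (3.1) holds again. Thus the tuple is solvable.

*Case II.* If $x_i$ vanishes near $0$, put $z_i=0$. Otherwise $x_i$ has an order $\alpha_i$, and $\alpha_i\ge1$ because $\|x_i(s)\|<s$. In this case put
$$v_i=sx_i'(s)/\alpha_i,\qquad z_i=-\Psi(x_i,v_i).$$
By Lemma 2.1, $v_i=x_i+o(\|x_i\|)$. Hence $z_i$ is well defined for small $s$, and is a scalar multiple of $v_i$ with
$$\langle z_i,x_i\rangle=-\|x_i\|^2,\qquad z_i=-(1+o(1))v_i=-x_i+o(\|x_i\|). \tag{3.6}$$

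If $g_l\circ x_i$ vanishes near $0$, then $dg_l(x_i)z_i=0$. Otherwise it has an order $\beta$, and the growth assumption on $g_l$ gives $\kappa\le\beta/\alpha_i\le B$. By (3.5), (3.6) and Lemma 2.1,
$$dg_l(x_i)z_i=-(\beta/\alpha_i+o(1))g_l(x_i).$$
Since $\theta<\kappa$, it follows that $z_i\in F_{\Lambda_0,s}(x_i)$ for small $s$.

It remains to check (3.3). Let $u=x_i-x_j$. If $u$ vanishes near $0$, then $z_i=z_j$. Otherwise the tame function $\|u\|/(\|x_i\|+\|x_j\|)$ has a limit at $0$.

If this limit is positive, (3.6) yields $z_i-z_j=-u+o(\|u\|)$, and (3.3) follows.

If it is zero, then $\|x_i\|/\|x_j\|\to1$, so $\alpha_i=\alpha_j$. By Lemma 2.1, for small $s$,
$$\|v_i-v_j\|=\|su'(s)\|/\alpha_i\le(B+1)\|u\|.$$
Both $(x_i,v_i)$ and $(x_j,v_j)$ lie within $o(\|x_i\|)$ of $(x_i,x_i)$. Hence (3.4) applies and gives $\|z_i-z_j\|\le K(B+2)\|u\|$. Thus the tuple is solvable in this case too, and (P) is proved.

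By Proposition 1.1(i), the number $s$ in (P) can be chosen as a tame function of $a$. Call it $\eta$ in Case I and $r$ in Case II, and put $L=\Gamma_n\Lambda_0$. Tuples may contain repeated points, so (P) shows that $F_{\Lambda_0,s}$ satisfies the hypotheses of Proposition 1.2. It therefore has an $L$-Lipschitz selection $Z$ on $D_s$. In Case II, we extend $Z$ to $R^n$ by Kirszbraun's theorem. We have $Z0=0$ because $\|Zx\|\le\Lambda_0\|x\|$ on $D_s$.

In Case II, the first relation in (3.2) shows that a trajectory starting in $D_s$ remains there and satisfies the first part of (1.3). In both cases, Lemma 2.2(a) shows that each trajectory starting in $D_s$ lies in one cell. So it neither enters nor leaves any $A_i$, and $\phi(t)=g_l(x(t))$ is of class $C^1$.

In Case I, (3.1) gives
$$-2L\phi^2\le(\phi^2)'\le-2\phi^2$$
as long as $|\phi|<\eta$. Hence the inequality $|\phi|<\eta$ persists, and (1.2) follows. In Case II, (3.2) yields the second part of (1.3) in the same way.

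Finally, the assertions on locally Lipschitz functions follow from Lemma 2.2(b), with $U=\{|g_1|<\eta\}$ in Case I and $U=D_s$ in Case II. This establishes Theorems 1.3, 1.4 and 1.5. □

## 4. Proofs of Theorem 1.6 and of the corollaries

*Proof of Theorem 1.6.* We may assume that $\inf f=0$. We first construct compact tame sets
$$S=S_0\supset S_1\supset\dots\supset S_q\ne\emptyset,\qquad S_{q+1}=\emptyset,$$
and write $d_j=\operatorname{dist}(\cdot,S_j)$ for $j\le q$.

Suppose that the nonempty sets $S_0,\dots,S_j$ have been defined. The functions $f,d_0,\dots,d_j$ are tame, nonnegative and locally Lipschitz, and they vanish on $S_j$. Apply Theorems 1.4 and 1.5 to them, with $\kappa=1$, $\theta=1/2$ and the parameter $\bar x=p\in S_j$. We obtain a positive tame function $r_j$ on $S_j$ and fields $Z_{j,p}$, with a common Lipschitz constant, such that $Z_{j,p}p=0$ and
$$g^0(x,Z_{j,p}x)\le-g(x)/2\quad\text{for } g\in\{f,d_0,\dots,d_j\},\ \|x-p\|<r_j(p). \tag{4.1}$$

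Let $S_{j+1}$ be the set of all $p\in S_j$ such that $r_j$ has infimum zero on every neighborhood of $p$ in $S_j$. This set is closed and tame. Partition $S_j$ into cells $M$ on which $r_j$ is continuous. Then $S_{j+1}$ is contained in the union of the sets $\overline M\setminus M$, so $\dim S_{j+1}<\dim S_j$. Hence the construction terminates.

Let $Y_j$ be the field which Lemma 2.3 associates with $S_j$ and the fields $Z_{j,p}$. There is $C>0$ such that $\|Y_jx\|\le Cd_j(x)$ for all $j$ and $x$.

Put $d_{q+1}\equiv1$ and $\epsilon_{q+1}=1$, and choose $\epsilon_q,\dots,\epsilon_0>0$ in turn as follows. The compact set $\{p\in S_j:d_{j+1}(p)\ge\epsilon_{j+1}/4\}$ misses $S_{j+1}$, so $r_j$ has a lower bound $\rho_j>0$ on it. Take $\epsilon_j$ with $C_n\epsilon_j<\min\{\rho_j,\epsilon_{j+1}/4\}$. Define
$$b_j=(\epsilon_j-d_j)^+\,(d_{j+1}-\epsilon_{j+1}/2)^+,\qquad w_j=\sum_{i=j}^qb_i,\qquad Y=\sum_{j=0}^qb_jY_j.$$
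The field $Y$ is Lipschitz and has compact support.

If $b_j(x)>0$, then every $p\in S_j$ with $\|x-p\|\le C_nd_j(x)$ satisfies $\|x-p\|<r_j(p)$. By Lemma 2.3 and sublinearity, the inequality in (4.1) then holds with $Y_jx$ in place of $Z_{j,p}x$. Since $d_j$ is $1$-Lipschitz, we obtain, for all $x$,
$$f^0(x,Yx)\le-\tfrac12w_0(x)f(x), \tag{4.2}$$
$$d_j^0(x,Yx)\le-\tfrac12w_j(x)d_j(x)+C\sum_{i<j}b_i(x)d_i(x). \tag{4.3}$$

Moreover, $w_j>0$ on $\{d_j<\epsilon_j\}$. Indeed, for $x$ in this set, let $i\in\{j,\dots,q\}$ be the largest index with $d_i(x)<\epsilon_i$. Then $d_{i+1}(x)\ge\epsilon_{i+1}$, so $b_i(x)>0$. By compactness, there is $\mu>0$ such that
$$w_j\ge4\mu\quad\text{on }\{d_j\le\epsilon_j/2\},\quad j=0,\dots,q. \tag{4.4}$$

Let $x(t)$ be a trajectory of $Y$. We prove by induction on $j$ that
$$b_j(x(t))\,d_j(x(t))=O(e^{-\mu t}). \tag{4.5}$$
Assume this for all smaller indices, and put $\delta(t)=d_j(x(t))$. By (4.3), there is $C_1\ge0$ such that
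$$\delta'(t)\le-\tfrac12w_j(x(t))\delta(t)+C_1e^{-\mu t}\quad\text{a.e.} \tag{4.6}$$
Thus $\delta(t)+C_1\mu^{-1}e^{-\mu t}$ decreases to a limit $\ell\ge0$.

If $\ell\ge\epsilon_j$, then $(\epsilon_j-\delta(t))^+\le C_1\mu^{-1}e^{-\mu t}$, and (4.5) follows.

If $\ell<\epsilon_j$, the trajectory eventually stays in a compact subset of $\{d_j<\epsilon_j\}$, where $w_j$ has a positive lower bound. Then (4.6) forces $\ell=0$. By (4.4), $\delta'\le-2\mu\delta+C_1e^{-\mu t}$ for almost all large $t$. Hence $\delta(t)=O(e^{-\mu t})$, and (4.5) follows again.

By (4.5), $\|x'(t)\|=O(e^{-\mu t})$. Consequently, each trajectory of $Z=Y/\mu$ converges at the rate $O(e^{-t})$. Choose $\eta>0$ such that $\{f\le2\eta\}\subset\{d_0\le\epsilon_0/2\}$. By (4.2) and (4.4), $Z\in\mathcal A_1$ and $f^0(x,Zx)\le-f(x)$ on $\{f\le2\eta\}$. Trajectories starting in this set therefore have their limits in $S$. This proves (a) and (b) with a globally Lipschitz field.

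Assume now that $f$ has no critical point outside $S$. For each $y\notin S$ there is a vector $v$ with $f^0(y,v)<-f(y)$, and this inequality persists near $y$. A smooth partition of unity gives a smooth field $X$ on $R^n\setminus S$ with $f^0(x,Xx)\le-f(x)$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, with $\chi=1$ on $[0,\eta]$ and $\chi=0$ on $[2\eta,\infty)$. Then
$$(\chi\circ f)Z+(1-\chi\circ f)X$$
belongs to $\mathcal A_1$ and satisfies (1.1) everywhere. Its trajectories are bounded, enter $\{f<\eta\}$ in finite time, and then follow $Z$. So (a) and (b) hold with $\eta=\infty$.

Conversely, (1.1) cannot hold at a critical point outside $S$, since $f^0(x,\cdot)\ge0$ there. □

*Proof of Corollary 1.7.* We follow the argument of [3], with $\bar x-x$ replaced by the field $Z$ given by Theorem 1.6 for $\eta=\infty$. Let $\inf f=0$. For $V\in\mathcal A_1$ and $\gamma>0$, put $V_\gamma=V+\gamma Z$. Then
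$$f^0(x,V_\gamma x)\le-\gamma f(x),$$
and $V_\gamma\to V$ as $\gamma\to0^+$. Together with Proposition 1.1(v), this proves (a).

For (b), let $D$ be a sublevel set of $f$ containing $B(M_0)$, and choose $M$ with $D\subset B(M)$. Let $L_0$ be a Lipschitz constant of $f$ on $B(M+1)$. After decreasing $\Delta$, we have $f(x)\ge\Delta\|x-\bar x\|$ on $D$. Every $W\in\mathcal A_1$ leaves $D$ and $\{\bar x\}$ invariant, so $W\bar x=0$. If
$$\mathrm{Lip}(W-V_\gamma,M)<\gamma\Delta/(2L_0), \tag{4.7}$$
then, for $x\in D$,
$$f^0(x,Wx)\le-\gamma f(x)+\tfrac12\gamma\Delta\|x-\bar x\|\le-\tfrac12\gamma f(x).$$
Hence $\|x(t)-\bar x\|\le\Delta^{-1}e^{-\gamma t/2}f(x(0))$ along the trajectories of $W$ in $D$. The union over $V$ and $\gamma$ of the open sets defined by (4.7) is the required set. □

*Proof of Corollary 1.8.* We use the standard Lyapunov–Schmidt reduction. Let $\bar x=0$ and $f(0)=0$. The kernel $E$ of the Hessian is finite-dimensional, and the Hessian is coercive on $E^\perp$. The implicit function theorem gives an analytic mapping $\psi$ from a neighborhood of $0$ in $E$ into $E^\perp$ such that $\psi(0)=0$ and $\nabla f(u+\psi(u))\in E$.

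In the analytic coordinates $x=u+\psi(u)+y$, where $u\in E$ and $y\in E^\perp$, we have
$$f=g(u)+h(u,y),\qquad h(u,0)=0,\qquad D_yh(u,0)=0.$$
Near the origin, $h$ is uniformly strongly convex in $y$. Hence, for some $c_1,c_2>0$,
$$h\ge c_1\|y\|^2,\qquad (D_yh)y\ge h,\qquad\|D_uh\|\le c_2\|y\|^2.$$

The analytic function $g$ is nonnegative and is $O(\|u\|^2)$. Extended by zero outside a small cube, it is globally subanalytic. Theorem 1.4, with $\kappa=2$ and $\theta=1$, gives a Lipschitz field $Z_0$ on $E$ with $Z_00=0$ and $g'(u)Z_0u\le-g(u)$ near $0$. If $E=\{0\}$, take $Z_0=0$.

Near the origin, the derivative of $f$ along the Lipschitz field $(Z_0u,-2y)$ is at most
$$-g-2h+O(\|u\|\,\|y\|^2)\le-f.$$
Its trajectories satisfy $\|u(t)\|=e^{-t}\|u(0)\|$ and $y(t)=e^{-2t}y(0)$. Returning to the original coordinates, we obtain the required field. □

## 5. Examples

The first example shows that an exponential rate may be unattainable with $C^1$ fields.

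**Proposition 5.1.** *Let*
$$p(x)=x_1x_2(x_1-x_2)(x_2-x_1^2),\qquad f(x)=p(x)^2+\|x\|^{14},\quad x\in R^2.$$
*If $V$ is a $C^1$ field near the origin with $\langle\nabla f,V\rangle\le0$, then $V0=0$ and $DV(0)=0$. Along a nonconstant trajectory tending to $0$, neither $\|x(t)\|$ nor $f(x(t))$ decays exponentially.*

*Proof.* The origin is the only minimizer, so $V0=0$. Put $A=DV(0)$. The flow $\Phi_t$, $0\le t\le1$, is $C^1$ near $0$, and $D\Phi_t(0)=e^{tA}$. Since $f$ does not increase,
$$|p(\Phi_ty)|\le\|y\|^7\quad\text{whenever } p(y)=0. \tag{5.1}$$

Let $v\ne0$ lie on one of the lines $x_1=0$, $x_2=0$, $x_1=x_2$. Put $y=sv$ in (5.1), divide by $s^4$ and let $s\to0$. We find that the form $x_1x_2^2(x_1-x_2)$ vanishes at $e^{tA}v$. By continuity in $t$, each of the three lines is invariant under $e^{tA}$. Hence $A=\lambda I$ for some $\lambda\in R$.

Now let $y=(s,0)$ and $\tilde y=(s,s^2)$. Both trajectories have the form $(e^{\lambda t}s+o(s),o(s))$, uniformly for $t\in[0,1]$. With $w=x_2/x_1^2$ we have
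$$p=x_1^5(x_1-x_2)\,w(w-1),$$
so (5.1) gives $w(w-1)=O(s)$ along both trajectories. By continuity in $t$, $w=o(1)$ along the first and $w=1+o(1)$ along the second. Thus the second coordinate of $\Phi_1\tilde y-\Phi_1y$ is $(e^{2\lambda}+o(1))s^2$. Since $\Phi_1$ is $C^1$, it is also $(e^\lambda+o(1))s^2$. Therefore $\lambda=0$.

It follows that $\|Vx\|=o(\|x\|)$. Hence $t^{-1}\log\|x(t)\|\to0$ along each nonconstant trajectory tending to $0$. The assertion on $f$ follows from $f(x)\ge\|x\|^{14}$. □

**Proposition 5.2.** *Theorem 1.4 fails, even at a minimizer of a $C^\infty$ function on $R^2$, in every o-minimal structure on the real field which is not polynomially bounded.*

*Proof.* By Miller's theorem [12], such a structure defines the exponential function. Put $\omega(s)=\exp(-1/s^2)$, $\omega(0)=0$ and $g(x)=x_2^2(x_2-\omega(x_1))^2$. Suppose that an $L$-Lipschitz field $Z=(Z_1,Z_2)$ satisfies (1.3) for $g$, with $\bar x=0$. Then it leaves $\{g=0\}$ invariant near $0$. So, for small $s>0$,
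$$Z_2(s,0)=0,\qquad Z_2(s,\omega(s))=\omega'(s)Z_1(s,\omega(s)).$$
Hence $|Z_2(s,\omega(s))|\le L\omega(s)$ and $|Z_1(s,\omega(s))|\le Ls^3/2$. This contradicts the relation $\langle Zx,x\rangle=-\|x\|^2$, which follows from (1.3). □

Finally, Theorem 1.3 makes $Z$ a descent field just above the level $c$ and $-Z$ a descent field just below it. At a saddle point, a single field need not achieve both rates.

**Proposition 5.3.** *For $f=x_2^3-3x_1^4x_2$, no Lipschitz field satisfies $\langle\nabla f,Z\rangle\le-|f|$ near the origin.*

*Proof.* At $(s,\pm s^2)$, $s>0$, we have $f=\mp2s^6$ and $\nabla f=(\mp12s^5,0)$. The inequality would give $Z_1(s,s^2)\ge s/6$ and $Z_1(s,-s^2)\le-s/6$, while the two points are only $2s^2$ apart. □

## References

[1] S. Aizicovici, S. Reich and A. J. Zaslavski; *Convergence results for a class of abstract continuous descent methods*, Electron. J. Differential Equations, **2004** (2004), No. 45, 1-13.

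[2] S. Aizicovici, S. Reich and A. J. Zaslavski; *Most continuous descent methods converge*, Arch. Math. (Basel), **85** (2005), 268-277.

[3] S. Aizicovici, S. Reich and A. J. Zaslavski; *Minimizing convex functions by continuous descent methods*, Electron. J. Differential Equations, **2010** (2010), No. 19, 1-7.

[4] J. Bochnak and S. Łojasiewicz; *A converse of the Kuiper–Kuo theorem*, Lecture Notes in Math. **192**, Springer, Berlin, 1971, 254-261.

[5] J. Bolte, A. Daniilidis and A. Lewis; *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., **17** (2007), 1205-1223.

[6] F. H. Clarke; *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] D. D'Acunto and V. Grandjean; *On gradient at infinity of semialgebraic functions*, Ann. Polon. Math., **87** (2005), 39-49.

[8] L. van den Dries and C. Miller; *Geometric categories and o-minimal structures*, Duke Math. J., **84** (1996), 497-540.

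[9] C. Fefferman and P. Shvartsman; *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal., **28** (2018), 1641-1705.

[10] L. Grüne, E. D. Sontag and F. R. Wirth; *Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes*, Systems Control Lett., **38** (1999), 127-134.

[11] K. Kurdyka; *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier (Grenoble), **48** (1998), 769-783.

[12] C. Miller; *Exponentiation is hard to avoid*, Proc. Amer. Math. Soc., **122** (1994), 257-259.

[13] T. Mostowski; *Lipschitz equisingularity*, Dissertationes Math., **243** (1985).

[14] A. Parusiński; *Lipschitz stratification of subanalytic sets*, Ann. Sci. École Norm. Sup. (4), **27** (1994), 661-696.

[15] A. Parusiński and A. Rainer; *Definable Lipschitz selections for affine-set valued maps*, arXiv preprint, 2023.

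[16] Q. Rebjock and N. Boumal; *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096.

[17] K. Saito; *Quasihomogene isolierte Singularitäten von Hyperflächen*, Invent. Math., **14** (1971), 123-142.

[18] E. M. Stein; *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[19] G. Valette; *Poincaré duality for $L^p$ cohomology on subanalytic singular spaces*, Math. Ann., **380** (2021), 789-823.
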